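\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym,hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textbf{On the Necessity of Generalized Polyhedral Convexity}}
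\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} We prove that a closed convex set in a Fr\'echet space is generalized polyhedral if and only if all its planar sections and all its planar images are polyhedral. Likewise, a proper lower semicontinuous convex function is generalized polyhedral if and only if the function and its conjugate are polyhedral on every plane. Converses of the basic theorems of polyhedral convex analysis follow. The normal cone intersection rule holds at a point of a closed convex set, for all lines, planes and closed hyperplanes through that point, exactly when the set is generalized polyhedral near the point. In Banach spaces, the same is true of Hoffman's error bound. The duality theorem of linear programming holds over a closed convex cone, for all problems with finitely many variables or finitely many equality constraints, exactly when the cone is generalized polyhedral. Examples show that neither sections nor images suffice alone, and that neither completeness nor metrizability can be omitted.
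\end{quote}

\section{Introduction}

\textit{Polyhedral convex sets} (pcs) owe their place in optimization to the fact that duality theorems, multiplier rules and error bounds are valid for them without any constraint qualification.

\medskip
In finite dimensions, this behavior is known to force polyhedrality. Mirkil \cite{Mirkil} proved that \textit{a closed convex cone is polyhedral if all its two-dimensional projections are closed}, and interpreted the result in terms of extensions of positive functionals. Klee \cite{Klee59} proved that \textit{a closed convex set is polyhedral if all its two-dimensional sections, or all its three-dimensional projections, are polyhedral}. Shapiro and Nemirovski \cite{SN} (see also Z\u{a}linescu \cite{Zal}) showed that \textit{the duality theorem of linear programming holds over no closed convex cones other than the polyhedral ones}.

\medskip
For infinite-dimensional problems, Bonnans and Shapiro \cite[Definition~2.195]{BS} use \textit{generalized polyhedral convex sets} (gpcs), which are cut out of a closed affine subspace by finitely many continuous linear inequalities. These sets satisfy a Hoffman lemma \cite[Theorem~2.200]{BS} and, as shown by Luan and Yen \cite{LY}, a Minkowski--Weyl theorem. Luan, Yao and Yen \cite{LYY} carried over to them the calculus of \cite[Section~19]{Roc}, including images, inverse images, sums, polars, conjugates and normal cones. Building on the work of Ng and Song \cite{NS}, Cuong, Mordukhovich, Nam and Sandine \cite{CMNS} obtained an intersection rule in which only one of the two sets is polyhedral.

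\medskip
All these theorems say that generalized polyhedral convexity is \textit{sufficient}. Yet a gpcs is only a finite-dimensional polyhedron plus a closed subspace, and much larger classes of infinite-dimensional polyhedra have been proposed; see \cite{Klee60,Maserick,FV}. So the following question arises: \textit{Is there a larger class of closed convex sets for which the polyhedral calculus remains valid?} The theorems of Mirkil and Klee do not settle it, because each of them is false in Hilbert space (Example~\ref{ex1}).

\medskip
Our aim is to answer the question, in the negative, for all Fr\'echet spaces. The main result, Theorem~\ref{main}, states that \textit{a closed convex set is a gpcs if and only if its planar sections and its planar images are polyhedral}. No interiority, boundedness or separability is assumed. It follows that the gpcs form the largest class of closed convex sets which is stable under inverse images and closures of images and contains only polyhedra in $\R^3$. We then determine exactly the sets for which the normal cone intersection rule, Hoffman's error bound and linear programming duality need no qualification.

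\medskip
The closest earlier results come from Banach space geometry. Klee \cite{Klee60} studied bounded closed convex sets whose finite-dimensional sections are polytopes, such as the unit ball of $c_0$. Lindenstrauss \cite{Lin} proved that the unit ball of an infinite-dimensional dual space is never of this kind. Theorem~\ref{ri}(ii) below is essentially his theorem. For bounded separable sets in Banach spaces, Theorem~\ref{ri}(i) belongs to the theory of polytopes developed by Fonf (see \cite{Fonf}, \cite[Section~6]{FLP}, \cite{FV}, and \cite{DDRS} for recent work). For such sets, our characterization can be derived by combining these two results. Conic duality and normal cone calculus, however, require unbounded sets. To treat them, we prove both parts of Theorem~\ref{ri} by one perturbation argument, which is in the spirit of \cite{Lin} and does not use the structure theory of polyhedral spaces. A characterization of gpcs in complete metric linear spaces of a different, combinatorial nature is due to Banakh and Hetman \cite{BH}.

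\medskip
Section~2 shows that polyhedral sections force a nonempty relative interior. The characterizations of generalized polyhedral convex sets and functions, together with examples showing their sharpness, are given in Section~3. Normal cones, error bounds and duality are treated in Section~4.

\section{Convex Sets with Polyhedral Sections}

Throughout, $X$ is a real \textit{locally convex Hausdorff topological vector space} (lcHtvs). It is a \textit{Fr\'echet space} if it is metrizable and complete. The dual $X^*$ carries the weak$^*$ topology, so that its dual is $X$. The \textit{polar} of $C\subset X$ is $C^o=\{x^*\in X^*\mid \la x^*,x\ra\le 1\ \forall x\in C\}$. All cones contain the origin.

\begin{Definition}{\rm (See \cite{BS,LYY}) A set of the form
$$\{x\in L\mid \la x_i^*,x\ra\le\alpha_i,\ i=1,\dots,m\},$$
where $L$ is a closed affine subspace, $x_i^*\in X^*$ and $\alpha_i\in\R$, is a \textit{gpcs}. It is a \textit{pcs} if one can take $L=X$. A function is \textit{(generalized) polyhedral convex} if its epigraph is.}
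\end{Definition}

\begin{Definition}{\rm A \textit{planar section} of $C\subset X$ is a set $C\cap L$, where $L$ is an affine subspace of dimension at most two. A \textit{planar image} of $C$ is a set $T(C)$, where $T:X\to\R^2$ is continuous and linear. A closed convex set \textit{has polyhedral sections} if each planar section $C\cap L$ is a (possibly empty) polyhedron in $L$.}
\end{Definition}

We rely on three known facts.
\begin{description}
\item[\rm (F1)] (Klee \cite[Theorem~4.7]{Klee59}) \textit{A closed convex set in $\R^n$ with polyhedral sections is polyhedral.} By polarity about a relative interior point, this is equivalent to Klee's theorem that a compact convex set whose planar images are polygons is a polytope.
\item[\rm (F2)] (Mirkil \cite{Mirkil}) \textit{A closed convex cone in $\R^n$ whose planar images are closed is polyhedral.}
\item[\rm (F3)] (Luan and Yen \cite{LY}) \textit{A nonempty set is a gpcs if and only if it equals
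$\conv\{u_1,\dots,u_k\}+\cone\{v_1,\dots,v_\ell\}+X_0$
for some vectors $u_i,v_j$ and a closed linear subspace $X_0$. For cones, the first summand can be omitted.}
\end{description}
By (F1), if $C\subset X$ has polyhedral sections, then its inverse image under any affine mapping $\R^n\to X$ is polyhedral. By (F3), every linear image of a gpcs in $\R^n$ is polyhedral. Sections and images are related through polarity as follows.

\begin{Proposition}\label{dual}
For a convex set $C\subset X$ containing $0$, the following are equivalent:
\begin{description}
\item[\rm (a)] $C^o$ has polyhedral sections;
\item[\rm (b)] $\overline{T(C)}$ is polyhedral for every continuous linear mapping $T:X\to\R^3$.
\end{description}
Both properties hold if $C$ is a cone whose planar images are closed.
\end{Proposition}
\pf We have $\big(\overline{T(C)}\big)^o=(T^*)^{-1}(C^o)$, and a closed convex subset of $\R^3$ containing $0$ is polyhedral if and only if its polar is. Hence (a) implies (b) by (F1). The converse holds because every plane of $X^*$ lies in the range of some $T^*$.

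Let $C$ be a cone with closed planar images. For any linear $S:\R^3\to\R^2$,
$$ST(C)\subset S\big(\overline{T(C)}\big)\subset\overline{ST(C)}=ST(C).$$
So (F2) applies to $\overline{T(C)}$ and gives (b). \epf

The next theorem is the main result of this section. Here $\ri C$ is the interior of $C$ in its closed affine hull.

\begin{Theorem}\label{ri}
Let $C\subset X$ be a nonempty closed convex set with polyhedral sections.
\begin{description}
\item[\rm (i)] If $X$ is a Fr\'echet space, then $\aff C$ is closed and $\ri C\ne\emptyset$.
\item[\rm (ii)] If $C$ is compact, then $C$ is finite-dimensional.
\end{description}
\end{Theorem}

Three lemmas are needed. By a \textit{polygon} we mean the convex hull of a nonempty finite subset of $\R^2$. Let $\B$ be the closed Euclidean unit disk and $d$ the Hausdorff distance. We shall use this stability property:
\begin{description}
\item[\rm (S)] \textit{For a polygon $Q$ and $\rho>0$, there is $\delta>0$ such that every compact convex set $Q'$ with $d(Q,Q')\le\delta$ has an extreme point within distance $\rho$ of each vertex of $Q$.}
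\end{description}
Indeed, if a linear functional attains its maximum over $Q$ only at the vertex $q$, then its maximizers over $Q'$ tend to $q$ as $d(Q,Q')\to0$, and one of them is an extreme point of $Q'$.

\begin{Lemma}\label{polygon}
Let $P\subset\R^2\times\R$ be a polytope with $\max\{|s|\mid (z,s)\in P\}=1$. For $\xi\in\R^2$, put
$$P_\xi=\{z+s\xi\mid (z,s)\in P\}.$$
Suppose that $Q:=P_0$ satisfies $Q\times\{0\}\subset P$. Then, for every $\varepsilon>0$, there is $\xi$ with $|\xi|\le{\rm diam}\,Q+1$ such that $P_\xi\subset Q+\varepsilon\B$ and $P_\xi$ has more vertices than $Q$.
\end{Lemma}
\pf Since $d(P_\xi,P_{\xi'})\le|\xi-\xi'|$, the set $G=\{\xi\mid P_\xi=Q\}$ is closed. It contains $0$. Taking $(z,s)\in P$ with $|s|=1$, we see that $|\xi|\le{\rm diam}\,Q$ on $G$. Hence $G$ has a boundary point $\xi_0\in G$. It suffices to find points $\xi$ arbitrarily close to $\xi_0$ for which $P_\xi$ has more vertices than $Q$.

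\smallskip
\noindent{\sc Case 1.} \textit{For some vertex $(z,s)$ of $P$ with $s\neq0$, the point $q=z+s\xi_0$ is a vertex of $Q$.}

Choose a linear functional $h$ attaining its maximum over $Q$ only at $q$, and $\eta\ne0$ with $h(\eta)=0$. Let $\xi=\xi_0+t\eta$ with $t>0$. Since $h(z'+s'\xi)=h(z'+s'\xi_0)$ for all $(z',s')\in P$, the face of $P_\xi$ on which $h$ is maximal is
$$\{q+ts'\eta\mid (z',s')\in P,\ z'+s'\xi_0=q\}.$$
This segment contains the distinct points $q$ and $q+ts\eta$, because $(q,0)\in P$. So $P_\xi$ has two vertices within distance $t|\eta|$ of $q$. For small $t$, by (S), it also has a vertex near each of the other vertices of $Q$.

\smallskip
\noindent{\sc Case 2.} \textit{There is no such vertex of $P$.}

Then there is $\rho>0$ such that, for all vertices $q$ of $Q$ and $(z,s)$ of $P$, either $(z,s)=(q,0)$ or $|z+s\xi_0-q|>2\rho$. Every vertex of $P_\xi$ is the image of a vertex of $P$. Hence, for $|\xi-\xi_0|\le\rho$, the only possible vertex of $P_\xi$ within distance $\rho$ of $q$ is $q$ itself. By (S), all the vertices of $Q$ are vertices of $P_\xi$ when $\xi$ is close to $\xi_0$. If in addition $\xi\notin G$, then $P_\xi$ has a further vertex. \epf

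\begin{Lemma}\label{sym}
Let $B=-B\subset X$ be a nonempty closed convex set with polyhedral sections, and let $E=\spn B$.
\begin{description}
\item[\rm (i)] If $X$ is a Fr\'echet space, then $E$ is closed.
\item[\rm (ii)] If $B$ is compact, then $E$ is finite-dimensional.
\end{description}
\end{Lemma}
\pf The gauge of $B$ is $p(x)=\sup\{\la x^*,x\ra\mid x^*\in B^o\}$, and it is a seminorm on $E$. Let $\Gamma$ be the set of all linear functionals $f$ on $E$ with $f\le p$. For a pair $w=(u,v)$ and a functional $f$, write $f(w)=(f(u),f(v))$. For $w\in X^2$, put
$$Q(w)=\overline{\{x^*(w)\mid x^*\in B^o\}}.$$
By the bipolar theorem, $Q(w)$ is the polar of $\{(s,t)\mid su+tv\in B\}$. Thus \textit{$Q(w)$ is polyhedral for every $w\in X^2$}. If $w\in E^2$, then $Q(w)$ is a polygon with support function $(s,t)\mapsto p(su+tv)$, and the Hahn--Banach theorem gives $Q(w)=\{f(w)\mid f\in\Gamma\}$. In the same way, using (F1), we see that $\{(f(w),f(y))\mid f\in\Gamma\}$ is a polytope for all $w\in E^2$ and $y\in E$.

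Suppose that the conclusion of (i) or (ii) fails. In case (i), let $(V_n)$ be a base of open convex symmetric neighborhoods of $0$ with $2V_{n+1}\subset V_n$. In case (ii), let $V_n=X$ for all $n$.

\medskip
\noindent{\sc Claim 1.} \textit{Given $n$, $r>0$ and finitely many linear functionals on $E$, there is $y$ in their common kernel $E_0$ such that $p(y)=1$ and $ry\in V_n$.}

In case (ii) this is clear, since $p$ is a norm and $\dim E=\infty$. In case (i), put $V=r^{-1}V_n$. If there is no such $y$, then $p<1$ on $E_0\cap V$. As $V$ is open and $B$ is closed, $\overline{E_0}\cap V\subset\overline{E_0\cap V}\subset B$. Hence $\overline{E_0}\subset E$. So $E$ is the sum of a closed subspace and a finite-dimensional one, and is therefore closed, contrary to our assumption.

\medskip
\noindent{\sc Claim 2.} \textit{There is $w\in X^2$ such that $Q(w)$ has infinitely many extreme points.}

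We construct $w_n\in E^2$ such that $Q_n:=Q(w_n)$ has at least $n$ vertices. Put $w_1=(0,0)$ and $\delta_0=1$. Given $w_n$, choose:
\begin{itemize}
\item by (S), a number $\delta_n\in(0,\delta_{n-1}]$ such that every compact convex set $Q'$ with $d(Q_n,Q')\le\delta_n$ has at least $n$ extreme points;
\item a finite set $\Psi_n\subset B^o$ with $Q_n\subset\{x^*(w_n)\mid x^*\in\Psi_n\}+\delta_n\B$;
\item a finite set $\Phi_n\subset\Gamma$ such that $\{f(w_n)\mid f\in\Phi_n\}$ is the vertex set of $Q_n$.
\end{itemize}
Let $y_n$ be given by Claim~1 for $r={\rm diam}\,Q_n+1$ and the functionals in $\Phi_n\cup\Psi_1\cup\dots\cup\Psi_n$. The polytope $P=\{(f(w_n),f(y_n))\mid f\in\Gamma\}$ satisfies the assumptions of Lemma~\ref{polygon} with $Q=Q_n$, because $p(y_n)=1$ and $\Phi_n$ annihilates $y_n$. Take $\xi=(\xi_1,\xi_2)$ from that lemma for $\varepsilon=2^{-n}\delta_n$, and set
$$w_{n+1}=w_n+(\xi_1y_n,\xi_2y_n).$$
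Then $Q_{n+1}=P_\xi$ has at least $n+1$ vertices, and $w_{n+1}-w_n\in V_n\times V_n$. For $m\ge n$, the construction yields
\begin{equation}\label{hump}
Q_m\subset Q_n+\delta_n\B,\qquad x^*(w_m)=x^*(w_n)\quad\forall x^*\in\Psi_n.
\end{equation}

The sequence $(w_m)$ has a cluster point $w\in X^2$. Indeed, in case (i) it is a Cauchy sequence. In case (ii), \eqref{hump} with $n=1$ gives $Q_m\subset\B$, so $w_m$ lies in the compact set $B\times B$. Since the functionals in $B^o$ are continuous, the two relations in \eqref{hump} imply, respectively,
$$Q(w)\subset Q_n+\delta_n\B\quad\text{and}\quad Q_n\subset Q(w)+\delta_n\B.$$
Thus $Q(w)$ has at least $n$ extreme points for every $n$. This proves Claim~2, which contradicts the polyhedrality of $Q(w)$. \epf

For a closed convex set $C$ and $x\in C$, put
$$B_x=(C-x)\cap(x-C),\qquad E_x=\spn B_x.$$
The set $B_x$ is closed, convex and symmetric, and it has polyhedral sections if $C$ does. The device in the next lemma is standard; compare \cite{BL} and \cite[Lemma~2.3]{BH}.

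\begin{Lemma}\label{deep}
Let $A$ be a nonempty countable subset of a closed convex set $C\subset X$. If $X$ is a Fr\'echet space or $C$ is compact, then there is $x\in\overline{\conv A}$ with $A-x\subset E_x$. In particular, if $C$ is infinite-dimensional, then so is $E_x$ for some $x\in C$.
\end{Lemma}
\pf We may assume that $0\in A=\{a_1,a_2,\dots\}$. Choose $\lambda_n\in(0,2^{-n}]$ such that $x=\sum_n\lambda_na_n$ converges. In a Fr\'echet space, any sufficiently small $\lambda_n$ will do. If $C$ is compact, take $\lambda_n=2^{-n}$, so that the partial sums form a Cauchy sequence in $C$. Then $x$ and $c_n:=(x-\lambda_na_n)/(1-\lambda_n)$ belong to $\overline{\conv A}$. Since $x=\lambda_na_n+(1-\lambda_n)c_n$, we have $x\pm t(a_n-x)\in C$ for small $t>0$. Hence $a_n-x\in E_x$. \epf

\noindent{\bf Proof of Theorem~\ref{ri}.} Assertion (ii) follows from Lemmas~\ref{deep} and \ref{sym}(ii).

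Let $X$ be a Fr\'echet space. By Lemma~\ref{sym}(i), $E_x$ is closed for each $x\in C$. By Baire's theorem, $B_x$ is a neighborhood of $0$ in $E_x$. So it suffices to find $x\in C$ with $C-x\subset E_x$, since then $\aff C=x+E_x$ and $x\in\ri C$.

Suppose instead that for each $a\in C$ there is $g(a)\in C$ with $g(a)-a\notin E_a$. Take a nonempty countable set $A\subset C$ which is stable under $g$ and under taking midpoints. Then $\overline A$ is convex, and Lemma~\ref{deep} gives $x\in\overline A$ with $A-x\subset E_x$. Hence some $a\in A$ satisfies $a-x\in\frac12B_x$. It follows that $a\pm\frac12B_x\subset x+B_x\subset C$, so $E_x\subset E_a$. But then
$$g(a)-a=(g(a)-x)-(a-x)\in E_x\subset E_a,$$
a contradiction. \epf

\section{Generalized Polyhedral Convex Sets and Functions}

We can now state the characterization announced in the Introduction.

\begin{Theorem}\label{main}
For a nonempty closed convex subset $C$ of a Fr\'echet space $X$, the following are equivalent:
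\begin{description}
\item[\rm (a)] $C$ is a generalized polyhedral convex set;
\item[\rm (b)] all planar sections and all planar images of $C$ are polyhedral;
\item[\rm (c)] $C$ has polyhedral sections, and $\overline{T(C)}$ is polyhedral for every continuous linear mapping $T:X\to\R^3$.
\end{description}
If $0\in C$, these properties hold if and only if both $C$ and $C^o$ have polyhedral sections.
\end{Theorem}

Theorem~\ref{ri} will reduce the proof to sets with nonempty interior, which we consider first.

\begin{Lemma}\label{body}
Let $C$ be a closed convex set with nonempty interior in a lcHtvs $X$.
\begin{description}
\item[\rm (i)] If $\overline{T(C)}$ is polyhedral for every continuous linear $T:X\to\R^3$, then $C$ is a pcs.
\item[\rm (ii)] If all planar images of $C$ are polyhedral, then $C+X_0=C$ for some closed linear subspace $X_0$ of finite codimension.
\end{description}
\end{Lemma}
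\pf We may assume that $0$ is an interior point of $C$. Then $C^o$ is compact by the Alaoglu--Bourbaki theorem.

(i) By Proposition~\ref{dual}, $C^o$ has polyhedral sections. By Theorem~\ref{ri}(ii) and (F1), it is a finite-dimensional polytope. Hence $C=C^{oo}$ is a pcs.

(ii) Let $x\in C$ and $R=\cone(C-x)$. Each planar image $T(R)=\cone(T(C)-Tx)$ is closed, since $T(C)$ is polyhedral. By Proposition~\ref{dual} and (i), $\overline R$ is a pcs. Therefore the normal cone
$$N_C(x):=\{x^*\in X^*\mid\la x^*,u-x\ra\le0\ \forall u\in C\}=R^o$$
is finite-dimensional for every $x\in C$.

Suppose that $C^o$ is infinite-dimensional. By Lemma~\ref{deep}, there are $q\in C^o$ and linearly independent functionals $y_1^*,y_2^*,\dots$ in the compact symmetric convex set $(C^o-q)\cap(q-C^o)$. For $t$ in the open unit ball of $\ell_1$, the series $q(t)=q+\sum_nt_ny_n^*$ converges to a point of $C^o$. Let $\sigma$ be the support function of $C$. The function $t\mapsto\sigma(q(t))$ is convex with values in $[0,1]$, hence continuous. By Mazur's theorem \cite[Theorem~1.20]{Phelps}, it is G\^ateaux differentiable at some point $\bar t$. Put $z^*=q(\bar t)$. The set $z^*(C)$ is closed by hypothesis and is bounded above, so $\sigma(z^*)=\la z^*,\bar x\ra$ for some $\bar x\in C$.

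Fix $n$. The function $s\mapsto\sigma(z^*+sy_n^*)$ is the restriction to a line of the support function of a planar image of $C$, so it is polyhedral. It is finite near $0$ and differentiable at $0$, hence affine near $0$. It also majorizes $s\mapsto\la z^*+sy_n^*,\bar x\ra$, with equality at $s=0$. The two functions therefore agree near $0$, that is, $z^*+sy_n^*\in N_C(\bar x)$ for small $|s|$. Thus every $y_n^*$ lies in the span of $N_C(\bar x)$, a contradiction.

So $C^o$ is finite-dimensional. Since $C=C^{oo}$, the common kernel of the functionals in $C^o$ can be taken as $X_0$. \epf

\noindent{\bf Proof of Theorem~\ref{main}.} By the definition of a gpcs and (F3), (a) implies (b) and (c).

Assume (b) or (c). By Theorem~\ref{ri}(i), after a translation, $C$ has nonempty interior in the closed linear subspace $Y=\aff C$. Continuous linear mappings $Y\to\R^n$ extend to $X$, so the hypotheses on images hold in $Y$. Under (c), Lemma~\ref{body}(i) shows that $C$ is a pcs in $Y$, hence a gpcs in $X$. Under (b), take $X_0\subset Y$ from Lemma~\ref{body}(ii) and a finite-dimensional complement $F$ of $X_0$ in $Y$. Then $C=(C\cap F)+X_0$, which is a gpcs by (F1) and (F3).

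The last assertion follows from (c) and Proposition~\ref{dual}. \epf

By \cite[Proposition~2.7]{LYY}, the class of gpcs is stable under inverse images and closures of images. No larger class with this property agrees with the usual polyhedra in $\R^3$.

\begin{Corollary}\label{max}
Suppose that to each Fr\'echet space (or to each Banach space) $X$ there corresponds a family $\mathcal P(X)$ of closed convex subsets of $X$, such that
$$\overline{T(D)}\in\mathcal P(Y),\qquad T^{-1}(Q)\in\mathcal P(X)$$
whenever $T:X\to Y$ is continuous and linear, $D\in\mathcal P(X)$ and $Q\in\mathcal P(Y)$. If $\mathcal P(\R^3)$ consists of polyhedra, then every $\mathcal P(X)$ consists of generalized polyhedral convex sets.
\end{Corollary}
\pf Each plane of $X$ lies in the range of a linear mapping $\R^3\to X$. So every nonempty member of $\mathcal P(X)$ has property (c) of Theorem~\ref{main}. \epf

For functions, the characterization is symmetric with respect to conjugation. The constant $+\infty$ is counted as polyhedral.

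\begin{Theorem}\label{func}
A proper lower semicontinuous convex function $f$ on a Fr\'echet space is generalized polyhedral convex if and only if the restrictions of $f$ and of its conjugate $f^*$ to all affine subspaces of dimension at most two are polyhedral.
\end{Theorem}
\pf If $f$ is generalized polyhedral convex, then so is $f^*$ by \cite[Theorem~4.12]{LYY}. This gives the necessity.

Conversely, the hypothesis implies that $\epi f$ and $\epi f^*$ have polyhedral sections, since the projection of a plane along the vertical axis has dimension at most two. Let $T:X\times\R\to\R^3$ be continuous and linear. Define $S:X\to\R^4$ by $Sx=(T(x,0),\la x_0^*,x\ra)$, where $f^*(x_0^*)<+\infty$. Then $T(x,r)=T'(Sx,r)$ for some linear $T':\R^4\times\R\to\R^3$.

The convex function $\varphi(z)=\inf\{f(x)\mid Sx=z\}$ has the conjugate $\varphi^*=f^*\circ S^*$, which is proper, and is polyhedral by (F1). By \cite[Theorems~12.2 and 19.2]{Roc}, the set
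$$W:=\overline{\{(Sx,r)\mid (x,r)\in\epi f\}}=\overline{\epi\varphi}=\epi\varphi^{**}$$
is polyhedral. Hence $T'(W)$ is polyhedral, in particular closed, and so it equals $\overline{T(\epi f)}$. Thus $\epi f$ has property (c) of Theorem~\ref{main}. \epf

The following examples show that the hypotheses of Theorem~\ref{main} cannot be dropped. The first is an adaptation of Klee's example of the ball of $c_0$ \cite{Klee60}.

\begin{Example}\label{ex1}{\rm
In $\ell_2$, with unit vectors $e_k$, let $B_1=\{x\mid\|x\|_1\le1\}=\overline{\conv}\{\pm e_k\}$. If $T:\ell_2\to\R^n$ is continuous and linear, then $Te_k\to0$. For some $m$, the set $\conv\{\pm Te_k\mid k\le m\}$ is a neighborhood of $0$ in $T(\ell_2)$, so it contains all but finitely many $Te_k$. Hence $T(B_1)=\conv\{\pm Te_k\mid k\geq 1\}$ is a polytope. By Proposition~\ref{dual}, $B_1^o=\{x\in\ell_2\mid\|x\|_\infty\le1\}$ has polyhedral sections. Both sets are infinite-dimensional and contain no line, so by (F3) neither is a gpcs. Thus \textit{neither images nor sections suffice alone}.

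In the same way, all the finite-dimensional continuous linear images of the closed cone
$$K_1=\cone(B_1\times\{1\})=\{(x,t)\in\ell_2\times\R\mid\|x\|_1\le t\}$$
are polyhedral, $K_1^o$ has polyhedral sections, and neither cone is a gpcs. Every closed convex cone in $\R^2$ is polyhedral. So $K_1^o$ also shows that \textit{$\R^3$ cannot be replaced by $\R^2$ in property} (c).}
\end{Example}

\begin{Example}\label{ex2}{\rm
Let $c_{00}$ be the space of finitely supported sequences with the norm of $\ell_2$, and let $C=B_1\cap c_{00}$. This set is closed in $c_{00}$, its finite-dimensional sections and images are polytopes, and it is not a gpcs. So \textit{completeness is needed}.

By a theorem of Dierolf \cite{Dierolf}, every lcHtvs is a quotient of a complete lcHtvs. Let $\pi:Z\to c_{00}$ be such a quotient mapping, and put $C'=\pi^{-1}(C)$. Then $C'$ has polyhedral sections. It is not a gpcs, since otherwise $C=\pi(C')$ would be the sum of a finite-dimensional set and a linear subspace. Given a continuous linear $T:Z\to\R^n$, let $\theta:\R^n\to\R^n/T(\ker\pi)$ be the canonical mapping. Then $\theta T=\widetilde T\pi$ with $\widetilde T$ continuous and linear, and $T(C')=\theta^{-1}(\widetilde T(C))$ is polyhedral. So \textit{metrizability is needed}.}
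\end{Example}

\section{Normal Cones and Duality}

This section contains converses of the main theorems on dual constructions. We begin with the intersection rule
\begin{equation}\label{rule}
N_{C\cap D}(x)=N_C(x)+N_D(x),
\end{equation}
which is the subdifferential sum rule for indicator functions. For a hyperplane $D$, it asserts the existence of a Lagrange multiplier for one linear equation. Two sets \textit{coincide near $x$} if they have the same intersection with some neighborhood of $x$.

\begin{Theorem}\label{normal}
Let $C$ be a closed convex subset of a Fr\'echet space $X$, and let $x\in C$. The following are equivalent:
\begin{description}
\item[\rm (a)] $C$ coincides near $x$ with a generalized polyhedral convex set;
\item[\rm (b)] \eqref{rule} holds whenever $D\ni x$ is a pcs or a finite-dimensional gpcs;
\item[\rm (c)] \eqref{rule} holds whenever $D\ni x$ is a closed hyperplane or an affine subspace of dimension at most two.
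\end{description}
If $X$ is a Banach space, these properties are also equivalent to:
\begin{description}
\item[\rm (d)] for each $D$ as in {\rm (c)} there is $\kappa>0$ such that, for all $u$ near $x$,
$$\dist(u,C\cap D)\le\kappa\big(\dist(u,C)+\dist(u,D)\big).$$
\end{description}
\end{Theorem}

The next lemma allows us to pass from a cone back to the set which generates it.

\begin{Lemma}\label{local}
Let $C\ni0$ be a closed convex subset of a Fr\'echet space. If $R=\cone C$ is a gpcs, then $C$ coincides with $R$ near $0$.
\end{Lemma}
\pf By (F3), $R=\cone\{v_1,\dots,v_\ell\}+X_0$. Write $\spn R=F\oplus X_0$ with $\dim F<\infty$. The projection onto $F$ is continuous, since it has finite rank and closed kernel. Replacing the $v_j$ by small positive multiples of their projections, we may assume that $v_j\in F\cap C$. The polytope $\conv\{0,v_1,\dots,v_\ell\}\subset C$ is a neighborhood of $0$ in $\cone\{v_1,\dots,v_\ell\}$. The closed convex set $C\cap X_0$ is absorbing in $X_0$, so by Baire's theorem it is a neighborhood of $0$ in $X_0$. Thus every $r\in R$ close to $0$ can be written as $r=v+z$ with $2v,2z\in C$. Hence $r\in C$. \epf

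We also use an elementary observation: \textit{if $T:X\to\R^n$ is linear and $K+\ker T$ is closed, then $T(K)$ is closed}. Indeed, $T(K)$ is the inverse image of $K+\ker T$ under a linear right inverse of $T:X\to T(X)$.

\medskip
\noindent{\bf Proof of Theorem~\ref{normal}.} We may assume that $x=0$. Properties (b)--(d) depend only on the part of $C$ near $0$. So, when assuming (a), we may take $C$ to be a gpcs.

(a)$\Rightarrow$(b). For a pcs $D$, this is \cite[Theorem~4.10]{LYY}. For any gpcs $D$, the cone $N_{C\cap D}(0)$ is the closure of $N_C(0)+N_D(0)$, and $N_C(0)$ is a gpcs \cite[Theorems~4.1 and 4.6]{LYY}. If $D$ is finite-dimensional, then $N_D(0)$ is a pcs in $X^*$. The sum of a gpcs and a pcs is closed \cite[Proposition~2.11]{LYY}, so \eqref{rule} follows.

(b)$\Rightarrow$(c) is obvious.

(c)$\Rightarrow$(a). Put $R=\cone C$ and $N=R^o$. The hypothesis says that
\begin{equation}\label{farkas}
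(R\cap M)^o=N+M^\perp
\end{equation}
for every linear subspace $M$ which is a closed hyperplane or has dimension at most two.

\smallskip
\noindent{\sc Claim 1.} \textit{$R$ is closed.}

Suppose that $v\in\overline R\setminus R$. Take $M=\R v$ and $x^*$ with $\la x^*,v\ra=1$. Then $x^*\in(R\cap M)^o$. By \eqref{farkas}, some element of $N$ takes the value $1$ at $v$. This is impossible, since $v\in\overline R$.

\smallskip
\noindent{\sc Claim 2.} \textit{The planar images of $R$ are closed, hence polyhedral.}

Suppose that a planar image $T(R)$ is not closed. Convex cones in a line are closed, so $T$ is surjective. After a linear change of coordinates, $T=(a^*,c^*)$ and $(0,1)\in\overline{T(R)}\setminus T(R)$. Then $c^*\le0$ on $R\cap\ker a^*$. By \eqref{farkas}, $c^*-\lambda a^*\in N$ for some $\lambda\in\R$. Hence $t-\lambda s\le0$ for all $(s,t)\in\overline{T(R)}$, which fails at $(0,1)$.

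\smallskip
\noindent{\sc Claim 3.} \textit{$R$ has polyhedral sections.}

The kernel of a continuous linear mapping $X^*\to\R^2$ has the form $M^\perp$ with $\dim M\le2$, and $N+M^\perp$ is closed by \eqref{farkas}. So the planar images of $N$ are closed. Proposition~\ref{dual}, applied in $X^*$, shows that $N^o=R$ has polyhedral sections.

\smallskip
By Theorem~\ref{main}, $R$ is a gpcs, and Lemma~\ref{local} gives (a).

\smallskip
Now let $X$ be a Banach space.

(a)$\Rightarrow$(d). Write $C=\{u\in Y\mid\la x_i^*,u\ra\le\alpha_i,\ i=1,\dots,m\}$ with a closed linear subspace $Y$. For $D$ as in (c), $Y+D$ is closed. So the canonical mapping $A:X\to(X/Y)\times(X/D)$ has the closed range $\{(a+Y,b+D)\mid a-b\in Y+D\}$. For operators with closed range, Hoffman's lemma \cite[Theorem~2.200]{BS} gives a constant $\kappa'$ with
$$\dist(u,C\cap D)\le\kappa'\Big(\|Au\|+\sum_{i=1}^m\max\{\la x_i^*,u\ra-\alpha_i,0\}\Big)\quad\forall u\in X.$$
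Each term on the right is at most a constant multiple of $\dist(u,C)+\dist(u,D)$.

(d)$\Rightarrow$(c). If $x^*\in N_{C\cap D}(0)$, then $\la x^*,u\ra\le\|x^*\|\dist(u,C\cap D)$ for all $u$. By (d), $x^*$ is a subgradient at $0$ of $\kappa\|x^*\|\big(\dist(\cdot,C)+\dist(\cdot,D)\big)$. The sum rule for continuous convex functions yields $x^*\in N_C(0)+N_D(0)$. The reverse inclusion in \eqref{rule} always holds. \epf

One can also test \eqref{rule} against larger families of sets $D$. Recall that the \textit{quasi-relative interior} $\qri D$ of a convex set $D$ consists of the points $u\in D$ for which $\overline{\cone(D-u)}$ is a linear subspace \cite{BL}. By \cite[Theorem~4.1]{CMNS}, \eqref{rule} holds if $C$ is a pcs, $D$ is convex and $C\cap\qri D\ne\emptyset$. The next result shows exactly how far that theorem and \cite[Theorem~4.10]{LYY} can be extended.

\begin{Theorem}\label{larger}
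Let $C$ be a closed convex subset of a Fr\'echet space $X$, with $x\in C$ and $C\neq\{x\}$.
\begin{description}
\item[\rm (i)] \eqref{rule} holds for every convex set $D\ni x$ with $C\cap\qri D\ne\emptyset$ if and only if $C$ coincides near $x$ with a pcs.
\item[\rm (ii)] Let $X$ be a Banach space. Then \eqref{rule} holds for every gpcs $D\ni x$ if and only if $C$ coincides near $x$ with a pcs or with a finite-dimensional gpcs.
\end{description}
\end{Theorem}
\pf Let $x=0$ and $R=\cone C$. If $C$ coincides near $0$ with a pcs, then $R$ is a pcs which contains $C$ and coincides with it near $0$. The quoted theorem of \cite{CMNS}, applied to $R$, gives the sufficiency in (i). The sufficiency in (ii) is the implication (a)$\Rightarrow$(b) of Theorem~\ref{normal} with the roles of $C$ and $D$ exchanged.

For the necessity, note that either hypothesis includes property (c) of Theorem~\ref{normal}. So $R=\cone\{v_1,\dots,v_\ell\}+X_0$ is a gpcs which coincides with $C$ near $0$. If the closed subspace $Y=\spn R$ has finite codimension, then $R$ is a pcs. Assume from now on that $\dim X/Y=\infty$.

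(i) Take $r\in R\setminus\{0\}$ and a sequence $y_n\to0$ which is linearly independent modulo $Y$. The subspace $D=\spn\{r+y_n\mid n\ge1\}$ satisfies $\qri D=D$, $D\cap Y=\{0\}$ and $r\in\overline D$. The left-hand side of \eqref{rule} is then $X^*$, while every functional in the right-hand side is nonpositive at $r$. This is a contradiction.

(ii) We must show that $\dim X_0<\infty$. Suppose not. Every infinite-dimensional Banach space contains a basic sequence, and small perturbations of basic sequences are basic \cite[Section~1.a]{LT}. So there are a normalized basic sequence $(e_n)$ in $X_0$ and vectors $y_n\to0$ such that $(y_n+Y)$ is basic in $X/Y$ and $m_n:=e_n+y_n$ is basic in $X$. Let $D$ be the closed span of the $m_n$. If $\sum_na_nm_n\in Y$, then $\sum_na_n(y_n+Y)=0$, so all $a_n$ vanish. Thus $D\cap Y=\{0\}$, and \eqref{rule} gives $X^*=X_0^\perp+D^\perp$.

Write any $x^*\in X^*$ as $u^*+v^*$ with $u^*\in X_0^\perp$ and $v^*\in D^\perp$. Then $\la x^*,m_n\ra=\la u^*,y_n\ra$. So the sequence $m_n/\|y_n\|$ is weakly bounded, hence bounded. This is impossible, since $\|m_n\|\to1$ and $y_n\to0$. \epf

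We turn to duality. Given a closed convex cone $K\subset X$, a closed linear subspace $M$, $b\in X$ and $c^*\in X^*$, put $K^+=-K^o$ and consider the problems
\begin{align*}
{\rm (P)}\qquad&\inf\{\la c^*,x\ra\mid x\in K,\ x-b\in M\},\\
{\rm (D)}\qquad&\sup\{\la y^*,b\ra\mid y^*\in M^\perp,\ c^*-y^*\in K^+\}.
\end{align*}
If $\dim M<\infty$, then (P) has finitely many variables. If ${\rm codim}\,M<\infty$, then it has finitely many equality constraints. We say that $(K,M)$ \textit{has no duality gap} if, for all $b$ and $c^*$, the two optimal values are equal whenever at least one problem is feasible. For polyhedral cones in $\R^n$, this is the duality theorem of linear programming, which also asserts that finite optimal values are attained. The following theorem extends the finite-dimensional converse of Shapiro and Nemirovski \cite{SN} to Fr\'echet spaces.

\begin{Theorem}\label{LP}
For a closed convex cone $K$ in a Fr\'echet space, the following are equivalent, where $M$ ranges over closed linear subspaces:
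\begin{description}
\item[\rm (a)] $K$ is a generalized polyhedral convex cone;
\item[\rm (b)] if $\dim M<\infty$ or ${\rm codim}\,M<\infty$, then $(K,M)$ has no duality gap, and finite optimal values are attained in {\rm (P)} and {\rm (D)};
\item[\rm (c)] if $\dim M=1$ or ${\rm codim}\,M\le2$, then $(K,M)$ has no duality gap;
\item[\rm (d)] if $\dim M=1$ or ${\rm codim}\,M\le2$, then $K+M$ is closed.
\end{description}
\end{Theorem}
\pf (a)$\Rightarrow$(b). First let $M=\ker A$, with $A:X\to\R^m$ continuous and linear. The cone $W=\{(Ax,\la c^*,x\ra)\mid x\in K\}$ is polyhedral by (F3). Since $M^\perp=A^*(\R^m)$, the two problems become
$$\inf\{r\mid(Ab,r)\in W\}\quad\text{and}\quad\sup\{\la\lambda,Ab\ra\mid(-\lambda,1)\in W^+\}.$$
This is a dual pair of finite-dimensional linear programs.

Now let $\dim M<\infty$. Put $F=M+\R b$, and let $\rho:X^*\to F^*$ be the restriction mapping. The cone $K^+$ is a gpcs \cite[Proposition~4.11]{LYY}, so $\rho(K^+)$ is polyhedral. Its dual cone in $F$ is $K\cap F$, hence $\rho(K^+)=(K\cap F)^+$. It follows that $\rho$ maps the feasible set of (D) onto the feasible set of the dual of (P) formed in $F$, preserving the objective value. Again we obtain a dual pair of finite-dimensional linear programs.

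(b)$\Rightarrow$(c) is obvious.

(c)$\Rightarrow$(d). If $b\in\overline{K+M}\setminus(K+M)$ and $c^*=0$, then (P) is infeasible, while (D) has the optimal value $0$.

(d)$\Rightarrow$(a). The condition for ${\rm codim}\,M\le2$ shows that the planar images of $K$ are closed, hence polyhedral. By Theorem~\ref{main}, it remains to prove that $K_0=K\cap F$ is polyhedral for each linear subspace $F$ with $\dim F\le3$. This is clear if $\dim K_0\le2$ or $K_0$ contains a line. Otherwise $K_0=\cone S$, where $S=K_0\cap L$ is compact and $L\subset F$ is a plane not containing $0$. For each $v\in S$, the planar cone
$$\cone(S-v)=(K+\R v)\cap(L-v)$$
is closed, hence polyhedral. By Lemma~\ref{local}, $S$ coincides near $v$ with a polyhedron. So the extreme points of $S$ have no accumulation point, and $S$ is a polygon. \epf

\begin{Remark}{\rm
Both kinds of subspaces are needed in Theorem~\ref{LP}. The two halves of the proof of (a)$\Rightarrow$(b) use only the polyhedrality of the finite-dimensional images of $K$ and of $K^+$, respectively. Hence the cone $K_1$ of Example~\ref{ex1} has no duality gap with any closed $M$ of finite codimension, and $K_1^o$ has none with any $M$ of finite dimension. Yet neither cone is a gpcs.}
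\end{Remark}

For generating cones in Banach spaces, problems with two equality constraints are already decisive.

\begin{Proposition}
Let $K$ be a closed convex cone in a Banach space $X$ with $K-K=X$. If $(K,M)$ has no duality gap for all closed subspaces $M$ of codimension at most two, then $K$ is a polyhedral convex cone.
\end{Proposition}
\pf As in the preceding proof, the planar images of $K$ are closed. By Proposition~\ref{dual}, $K^o$ has polyhedral sections. Suppose that $K^o$ is infinite-dimensional. Lemma~\ref{deep}, applied in the norm topology of $X^*$, gives $q\in K^o$ such that the weakly$^*$ closed set $B=(K^o-q)\cap(q-K^o)$ is infinite-dimensional. For $y^*\in B$ and $x\in K$, we have $|\la y^*,x\ra|\le-\la q,x\ra$. Since $K-K=X$, the set $B$ is pointwise bounded, hence weakly$^*$ compact. This contradicts Theorem~\ref{ri}(ii). So $K^o$ is finite-dimensional, and it is finitely generated by (F1). Therefore $K=K^{oo}$ is a pcs. \epf

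\begin{thebibliography}{99}
\small

\bibitem{BH} T. Banakh, I. Hetman, \textit{A ``hidden'' characterization of polyhedral convex sets}, Studia Math. 206 (2011), 63--74; arXiv:1106.2227.

\bibitem{BS} J. F. Bonnans, A. Shapiro, \textit{Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{BL} J. M. Borwein, A. S. Lewis, \textit{Partially finite convex programming, Part I: Quasi relative interiors and duality theory}, Math. Programming 57 (1992), 15--48.

\bibitem{CMNS} D. V. Cuong, B. S. Mordukhovich, N. M. Nam, G. Sandine, \textit{Generalized differentiation and duality in infinite dimensions under polyhedral convexity}, arXiv:2106.15777.

\bibitem{DDRS} C. A. De Bernardi, H. del R\'io, T. Russo, J. Somaglia, \textit{Polyhedral normed spaces: the structural theorem and locally finite tilings}, arXiv:2609.29279.

\bibitem{Dierolf} S. Dierolf, \textit{\"Uber Quotienten vollst\"andiger topologischer Vektorr\"aume}, Manuscripta Math. 17 (1975), 73--77.

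\bibitem{Fonf} V. P. Fonf, \textit{Polyhedral Banach spaces}, Mat. Zametki 30 (1981), 627--634.

\bibitem{FLP} V. P. Fonf, J. Lindenstrauss, R. R. Phelps, \textit{Infinite dimensional convexity}, in: Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, Amsterdam, 2001, 599--670.

\bibitem{FV} V. P. Fonf, L. Vesel\'y, \textit{Infinite-dimensional polyhedrality}, Canad. J. Math. 56 (2004), 472--494.

\bibitem{Klee59} V. Klee, \textit{Some characterizations of convex polyhedra}, Acta Math. 102 (1959), 79--107.

\bibitem{Klee60} V. Klee, \textit{Polyhedral sections of convex bodies}, Acta Math. 103 (1960), 243--267.

\bibitem{Lin} J. Lindenstrauss, \textit{Notes on Klee's paper ``Polyhedral sections of convex bodies''}, Israel J. Math. 4 (1966), 235--242.

\bibitem{LT} J. Lindenstrauss, L. Tzafriri, \textit{Classical Banach Spaces I}, Springer, Berlin, 1977.

\bibitem{LYY} N. N. Luan, J.-C. Yao, N. D. Yen, \textit{On some generalized polyhedral convex constructions}, arXiv:1705.06892.

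\bibitem{LY} N. N. Luan, N. D. Yen, \textit{A representation of generalized convex polyhedra and applications}, arXiv:1705.06874.

\bibitem{Maserick} P. H. Maserick, \textit{Convex polytopes in linear spaces}, Illinois J. Math. 9 (1965), 623--635.

\bibitem{Mirkil} H. Mirkil, \textit{New characterizations of polyhedral cones}, Canad. J. Math. 9 (1957), 1--4.

\bibitem{NS} K. F. Ng, W. Song, \textit{Fenchel duality in infinite-dimensional setting and its applications}, Nonlinear Anal. 55 (2003), 845--858.

\bibitem{Phelps} R. R. Phelps, \textit{Convex Functions, Monotone Operators and Differentiability}, 2nd ed., Springer, Berlin, 1993.

\bibitem{Roc} R. T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{SN} A. Shapiro, A. Nemirovski, \textit{Duality of linear conic problems}, preprint, Optimization Online, 2003.

\bibitem{Zal} C. Z\u{a}linescu, \textit{On duality gap in linear conic problems}, Optim. Lett. 6 (2012), 393--402.

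\end{thebibliography}
\end{document}
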